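# Tukey's Depth for Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how deep a covariance matrix can be under the metric halfspace depth of Dai and Lopez-Pintado, when the $k\times k$ positive definite matrices carry the affine-invariant distance. For $k\ge3$ and every random matrix $X$, the depth of $x$ is at most $E\,(u/\sinh u)^{(k-2)/4}$, where $\sqrt2\,u$ is the distance between $x$ and $X$ after both are scaled to determinant one. The coefficient $1/4$ is optimal. For the Wishart distribution with $\nu\ge k$ degrees of freedom, we find the depth function up to an error that vanishes as $\nu\to\infty$, uniformly in $k$ and in the location. The maximal depth is $\Phi(-\tau)+o(1)$, where $\tau^2=k(k^2-1)/(24\nu)$. It therefore passes from $1/2$ to $0$ when $k^3$ is of order $\nu$, and the breakdown point of the depth median passes from $1/3$ to $0$. We also show that a halfspace symmetric distribution with no atom at its center is supported on the scalar multiples of that center.

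## 1 Introduction

### 1.1 Backgrounds

Covariance matrices are the units of observation in fields such as brain imaging, and data depth offers a way to rank them and to locate their center. In Euclidean space, the halfspace depth of Tukey (1975) gives depth at least $1/2$ to a center of symmetry in every dimension. This is the source of the $1/3$ breakdown point of Tukey's median (Donoho and Gasko, 1992).

Dai and Lopez-Pintado (2023) extended Tukey's depth to metric spaces by replacing hyperplanes with bisectors. They proved that the asymptotic breakdown point of their median is at least $D^*/(1+D^*)$, where $D^*$ is the maximal depth. Under halfspace symmetry this gives the dimension-free value $1/3$. One of their two applications is to sample covariance matrices of fMRI signals. This raises a basic question: what is $D^*$ for covariance matrices, and in particular for the Wishart distribution?

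The closest work is that of Louvet and Paindaveine (2026). They showed that the midpoint of two equally weighted observations can have metric halfspace depth zero. They also developed the anchored depth of Carrizosa (1996), and proved that among complete connected Riemannian manifolds the two depths always agree only on Euclidean spaces, spheres and hyperbolic spaces. Their counterexamples are two-point distributions, whose maximal depth is still $1/2$. Jiang, Chang and Mostajeran (2026) defined a different depth through Busemann functions and proved that its maximum on an $m$-dimensional Hadamard manifold is at least $1/(m+1)$. Busemann functions of positive definite matrices were used earlier by Fletcher et al. (2011). We know of no previous result on how the metric halfspace depth scales with the size of the matrices, nor of a formula for it under the Wishart model.

### 1.2 Our Contributions

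We show that for large matrices a loss of depth is the rule. Theorem 1 gives an explicit bound that holds for every distribution. It says that the depth of $x$ is small unless an appreciable part of the data lies within distance of order $k^{-1/2}$ of the scalar multiples of $x$. The proof dominates the depth by Harish-Chandra's spherical function $\Xi$, and then bounds $\Xi$ with explicit dependence on $k$.

Theorem 2 gives an asymptotic formula for the whole depth function of the Wishart distribution, which requires a lower bound that is uniform over all halfspaces. The formula reveals a transition at $\nu\asymp k^3$ and shows that the coefficient in Theorem 1 is optimal. Section 3.3 identifies the halfspace symmetric distributions that have no atom at their center. Section 3.4 shows that the loss of depth is a real loss of robustness: for the Wishart distribution, the bound $D^*/(1+D^*)$ is asymptotically attained.

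All results concern the exact depth. The approximation of Dai and Lopez-Pintado, which takes its anchors at or near the observations, is at least as large as the exact sample depth, and our upper bounds do not apply to it. All proofs are in the Appendix.

## 2 Metric Halfspace Depth for Covariance Matrices

### 2.1 General Definition

Let $k\ge2$. Let $\mathrm{Sym}$ be the space of real symmetric $k\times k$ matrices, with inner product $\langle V,W\rangle=\operatorname{tr}VW$, norm $\|\cdot\|$ and dimension $m=k(k+1)/2$. The positive definite cone $\mathcal M\subset\mathrm{Sym}$ carries the distance
$$d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|.$$
The halfspace with anchors $x_1\ne x_2$ is $H_{x_1x_2}=\{y: d(y,x_1)\le d(y,x_2)\}$. For a random matrix $X$ with distribution $P$, put
$$D(x)=D(x;P)=\inf\{P(H_{x_1x_2}): x\in H_{x_1x_2}\},\qquad D^*=\sup_x D(x).$$
The sample depth $D_n$ is the depth with respect to the empirical distribution of $X_1,\dots,X_n$.

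The maps $y\mapsto gyg^\top$, with $g$ invertible, are isometries and so preserve depth. The regions $\{D\ge\alpha\}$, $\alpha>0$, are compact (Dai and Lopez-Pintado, 2023, Proposition 2). Hence the set $\mathrm{Med}(P)$ of deepest points is nonempty.

If $\lambda_1,\dots,\lambda_k$ are the logarithms of the eigenvalues of $x^{-1}y$, with mean $\bar\lambda$, the *shape distance* is
$$r(x,y)=\min_{c>0}d(cx,y)=\Big\{\sum_i(\lambda_i-\bar\lambda)^2\Big\}^{1/2}.$$
This is the distance between $x$ and $y$ after scaling both to determinant one, so it obeys the triangle inequality.

### 2.2 Limits of Halfspaces

Let $y_{[i]}$ be the leading $i\times i$ block of $y$. The vector $A(y)\in\mathbb R^k$ of *log-pivots* has entries
$$A_i(y)=\log\det y_{[i]}-\log\det y_{[i-1]},\qquad \det y_{[0]}=1.$$

**Proposition 1.** *For every $P$, $x\in\mathcal M$, $a\in\mathbb R^k$ and invertible $g$,*
$$D(x)\le P\{\langle a,A(gXg^\top)\rangle\le\langle a,A(gxg^\top)\rangle\}.$$

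Thus the metric halfspace depth never exceeds Tukey's depth of the log-pivots, in any basis. For a decreasing unit vector $a$, the function $\langle a,A\rangle$ is a Busemann function (see Fletcher et al., 2011), and the event above is a horoball. The depth of Jiang et al. (2026) uses the outsides of horoballs. The metric halfspace depth is also tested against their insides, and this is what makes it small.

The most useful choice of $a$ is
$$\rho_i=\frac{k+1-2i}{4},\qquad\text{for which}\qquad \sum_i\rho_i=0,\quad \|\rho\|^2=\frac{k(k^2-1)}{48}.$$

## 3 Theoretical Properties

### 3.1 A Bound for Every Distribution

Let $U$ be a Haar distributed orthogonal matrix. The ground spherical function of Harish-Chandra (1958) is
$$\Xi(y)=E_U\exp\{-\langle\rho,A(UyU^\top)\rangle\}.$$
Define also
$$\omega_k(r)=\left(\frac{r/\sqrt2}{\sinh(r/\sqrt2)}\right)^{(k-2)/4},\qquad \omega_k(0)=1.$$

**Theorem 1.** *Let $k\ge3$. For every distribution $P$ and every $x\in\mathcal M$,*
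$$D(x)\le E\,\Xi(x^{-1/2}Xx^{-1/2})\le E\,\omega_k(r(x,X)).$$

The function $\omega_k$ is decreasing, and $\log\omega_k(r)\sim-(k-2)r^2/48$ as $r\to0$. Anker (1987) found the exact order of $\Xi$ for fixed $k$, up to constants that depend on $k$. Here the dependence on $k$ is what matters.

**Corollary 1.** *Let $k\ge3$, and suppose that $r(X_i,X_j)\ge\delta$ for all $i\neq j$.*

*(a) If $(n-1)\,\omega_k(\delta)<1$, then $D_n(X_i)=1/n$ for all $i$.*

*(b) If $(n-1)\,\omega_k(\delta/2)<1$, then $D_n(x)\le1/n$ for all $x\in\mathcal M$.*

Only separation is assumed, so the sample may even lie along a geodesic. For instance, $\omega_{100}(3)<10^{-7}$. For any ten million $100\times100$ matrices at mutual shape distance at least $6$, no point has depth above $1/n$. In a Euclidean space of the same dimension, the centerpoint theorem would give a point of depth at least $1980/n$.

**Example 1 (Log-normal matrices).** Let $X=\exp(\sigma V)$, with $V$ standard Gaussian in $\mathrm{Sym}$. The inequality $d(x,y)\ge\|\log x-\log y\|$ (Bhatia, 2007, Chapter 6) shows that $r(x,X)$ is at least the norm of the traceless part of $\sigma V-\log x$. A noncentral chi variable is stochastically larger than a central one, so $D^*\le E\,\omega_k(\sigma\chi_{m-1})$. If the total variance $m\sigma^2$ is held fixed, $D^*$ is exponentially small in $k$. In contrast, the anchored depth of $I$ is $1/2$ for every $k$ (Louvet and Paindaveine, 2026, Theorem 3.3).

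### 3.2 The Wishart Distribution

Let $X=\nu^{-1}\sum_{j=1}^\nu Z_jZ_j^\top$, where the $Z_j$ are independent $N(0,\Sigma)$ vectors and $\nu\ge k\ge2$. Put
$$\tau^2=\frac{k(k^2-1)}{24\nu},\qquad \theta=e^{-(k+1)/(2\nu)}\,\Sigma .$$
With $\lambda_1,\dots,\lambda_k$ the logarithms of the eigenvalues of $\Sigma^{-1}x$, define $\Delta(x)>0$ by
$$\Delta(x)^2=\frac\nu2\,d(x,\theta)^2+\frac12\sum_{i<j}|\lambda_i-\lambda_j|+\tau^2. \tag{1}$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *The Wishart distribution has the following properties.*

*(a) For all $\nu\ge k\ge2$, we have $D^*\le e^{-\tau^2/2}$.*

*(b) As $\nu\to\infty$,*
$$\sup_{2\le k\le\nu}\ \sup_{x\in\mathcal M}\big|D(x)-\Phi(-\Delta(x))\big|\to0 .$$
*In particular, $D^*=\Phi(-\tau)+o(1)$ uniformly in $k$.*

*(c) Along any sequence with $k^2/\nu\to0$ and $d(x,\Sigma)\to0$,*
$$\frac{\log D(x)}{\log\Phi(-\Delta(x))}\to1\qquad\text{and}\qquad\frac{\log D^*}{\log\Phi(-\tau)}\to1 .$$

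The first term in (1) is the squared Mahalanobis distance, which alone determines the depth of a Gaussian distribution in flat space. The other two terms come from curvature.

By (b), as $\nu\to\infty$, we have $D^*\to1/2$ exactly when $k^3/\nu\to0$, and $D^*\to0$ exactly when $k^3/\nu\to\infty$. At the transition, $d(X,\Sigma)$ is of order $k^{-1/2}$. The depth is therefore lost while the distribution is still concentrated in a vanishingly small ball.

The threshold $\nu\asymp k^3$ also governs the total variation approximation of a Wishart matrix by a Gaussian one (Jiang and Li, 2015; Bubeck et al., 2016), although we do not use those results. We do not determine the exponential rate of $D^*$ when $k^2/\nu$ does not tend to zero.

**Corollary 2.** *Let $c>1/4$ and $C<\infty$. The bound $D(x)\le E\,\omega_k(r(x,X))$ becomes false if the exponent $(k-2)/4$ is replaced by $ck$, even after its right side is multiplied by $C$.*

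### 3.3 Halfspace Symmetry

A distribution is *halfspace symmetric* about $\theta$ if every halfspace containing $\theta$ has probability at least $1/2$. This is the hypothesis under which Dai and Lopez-Pintado (2023) obtain maximality at the center and the breakdown bound $1/3$.

**Proposition 2.** *Let $k\ge2$ and $P(\{\theta\})=0$. Then $P$ is halfspace symmetric about $\theta$ if and only if $X=e^{s}\theta$ almost surely, for a real random variable $s$ with median zero.*

In particular, no distribution with a density on $\mathcal M$ is halfspace symmetric, even for $2\times2$ matrices.

### 3.4 Robustness

Let the breakdown point $\varepsilon^*(P)$ be the infimum of those $\varepsilon$ for which $\bigcup_Q\mathrm{Med}((1-\varepsilon)P+\varepsilon Q)$ is unbounded, where $Q$ ranges over all distributions. Define
$$\beta=\beta(P)=\sup_x\,\inf_g P\{\langle\rho,A(gXg^\top)\rangle\le\langle\rho,A(gxg^\top)\rangle\}.$$
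Proposition 1 gives $D^*\le\beta$.

**Proposition 3.** *For every $P$,*
$$\frac{D^*}{1+D^*}\le\varepsilon^*(P)\le\frac{\beta}{1+\beta}.$$
*More precisely, if $\beta/(1+\beta)<\varepsilon<1$, then $\mathrm{Med}((1-\varepsilon)P+\varepsilon\delta_{cI})$ leaves every bounded set as $c\to\infty$.*

The lower bound is the argument of Donoho and Gasko (1992) and Dai and Lopez-Pintado (2023). The upper bound has the following consequences.

**Corollary 3.** *(a) For the Wishart distribution, $\varepsilon^*\le e^{-\tau^2/2}$. As $\nu\to\infty$, uniformly in $2\le k\le\nu$,*
$$\varepsilon^*=\frac{\Phi(-\tau)}{1+\Phi(-\tau)}+o(1).$$

*(b) For a sample as in Corollary 1(b), adding two observations can move every deepest point arbitrarily far.*

For example, take covariance matrices of $100$ Gaussian signals, each matrix computed from $1200$ independent time points. The maximal depth and the breakdown point are both below $3\times10^{-8}$.

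## Appendix A Proofs

Throughout, $\mathbf 1=(1,\dots,1)$, and for $v\in\mathbb R^k$ we write $e^v$ for the diagonal matrix with entries $e^{v_i}$.

### A.1 Proof of Proposition 1

By invariance, take $g=I$. For an invertible lower triangular $b$, we have $A(byb^\top)=A(y)+A(bb^\top)$. Choosing $b$ with $bxb^\top=I$ reduces the claim to the case $x=I$, where $A(x)=0$.

Suppose first that $\sum_i a_i\ne0$. By adding a multiple of $\mathbf 1$ to a strictly decreasing vector, we obtain a strictly decreasing $u$ orthogonal to $a$. Let $\gamma=\min_i(u_i-u_{i+1})$ and $v^\pm=tu\pm a$. Let $H_t$ be the halfspace with anchors $x_1=e^{-v^+}$ and $x_2=e^{-v^-}$. It contains $I$, because $\|v^+\|=\|v^-\|$.

Fix $y$, let $v=v^\pm$, and let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $e^{v/2}ye^{v/2}$. The $j$th compound of this matrix is positive definite and has top eigenvalue $\mu_1\cdots\mu_j$. Its diagonal entries are $\exp(\sum_{i\in F}v_i)\det y_{FF}$, where $|F|=j$. The top eigenvalue lies between the largest diagonal entry and the trace. Hence, as $t\to\infty$,
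$$\mu_1\cdots\mu_j=e^{v_1+\dots+v_j}\det y_{[j]}\,\{1+O(e^{-\gamma t})\}.$$
Thus $\log\mu_i=v_i+A_i(y)+O(e^{-\gamma t})$, and
$$d(y,x_1)^2-d(y,x_2)^2=\|v^++A(y)\|^2-\|v^-+A(y)\|^2+o(1)\to4\langle a,A(y)\rangle .$$
The reverse Fatou lemma gives $D(I)\le\limsup_t P(H_t)\le P\{\langle a,A(X)\rangle\le0\}$.

If $\sum_i a_i=0$, apply this to $a+\eta\mathbf 1$, let $\eta\to0$, and use the reverse Fatou lemma again. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Take $a=\rho$ and $g=Ux^{-1/2}$ in Proposition 1. Bound the indicator of $\{t\le0\}$ by $e^{-t}$ and average over $U$. This gives
$$D(x)\le\inf_g P\{\langle\rho,A(gXg^\top)\rangle\le\langle\rho,A(gxg^\top)\rangle\}\le E\,\Xi(x^{-1/2}Xx^{-1/2}). \tag{2}$$
It remains to bound $\Xi_k(\lambda):=\Xi(e^\lambda)$ for $\lambda\in\mathbb R^k$. Put
$$\ell(s)=\log\frac{\sinh(s/2)}{s/2}=\sum_{n\ge1}\log\Big(1+\frac{s^2}{4\pi^2n^2}\Big),\qquad \Lambda(\lambda,\mu)=\sum_{i,j}\ell(\lambda_i-\mu_j),$$
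where $\lambda$ and $\mu$ may have different lengths.

The series shows that $\ell(s)/s^2$ decreases in $|s|$. Moreover, $\log(1+u)=\int_0^\infty(1-e^{-tu})e^{-t}\,dt/t$, and Gaussian kernels are positive definite. Therefore
$$\iint\ell(s-s')\,d\sigma(s)\,d\sigma(s')\le0 \tag{3}$$
for every finitely supported signed measure $\sigma$ of total mass zero.

**Lemma 1.** *For $k\ge1$, $\lambda\in\mathbb R^k$ and $z\in\mathbb R$,*
$$\log\Xi_k(\lambda)\le-\tfrac14\Lambda(\lambda,\lambda)+\tfrac12\Lambda(\lambda,z).$$

*Proof.* We use induction on $k$. The case $k=1$ holds because $\Xi_1=1$ and $\ell\ge0$. For $k\ge2$, continuity allows us to assume $\lambda_1>\dots>\lambda_k$.

We need the Dixon–Anderson density (Forrester, 2010, Section 4.2). For $\alpha_1>\dots>\alpha_k$, the ordered eigenvalues of the leading $(k-1)\times(k-1)$ block of $U\operatorname{diag}(\alpha)U^\top$ have the probability density
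$$q_\alpha(\mu)=\frac{\Gamma(k/2)}{\pi^{k/2}}\prod_{i<j}(\mu_i-\mu_j)\prod_{i,j}|\alpha_i-\mu_j|^{-1/2}$$
on the set $\alpha_1>\mu_1>\alpha_2>\dots>\mu_{k-1}>\alpha_k$.

Let $y=Ue^\lambda U^\top$, let $e^{\mu_j}$ be the eigenvalues of $y_{[k-1]}$, and let $\rho'$ be the vector $\rho$ for size $k-1$. Then
$$\langle\rho,A(y)\rangle=\langle\rho',A(y_{[k-1]})\rangle+p(\mu),\qquad p(\mu)=\frac k4\sum_j\mu_j-\frac{k-1}4\sum_i\lambda_i .$$
The law of $y_{[k-1]}$ is orthogonally invariant, so $\Xi_k(\lambda)=E\{\Xi_{k-1}(\mu)e^{-p(\mu)}\}$.

Take $\alpha_i=e^{\lambda_i}$ in the density above, change variables, and use $|e^s-e^t|=|s-t|\,e^{(s+t)/2+\ell(s-t)}$. The density of $\mu$ is then
$$q_\lambda(\mu)\exp\{p(\mu)+\tfrac12\Lambda(\mu,\mu)-\tfrac12\Lambda(\lambda,\mu)\}.$$
We arrive at a form of the known recursion for spherical functions (Sawyer, 1997):
$$\Xi_k(\lambda)=\int\Xi_{k-1}(\mu)\exp\{\tfrac12\Lambda(\mu,\mu)-\tfrac12\Lambda(\lambda,\mu)\}\,q_\lambda(\mu)\,d\mu .$$

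By the induction hypothesis, the logarithm of the factor multiplying $q_\lambda$ is at most
$$\tfrac14\Lambda(\mu,\mu)+\tfrac12\Lambda(\mu,z)-\tfrac12\Lambda(\lambda,\mu).$$
Inequality (3) for $\sigma=\sum_i\delta_{\lambda_i}-\sum_j\delta_{\mu_j}-\delta_z$ says exactly that this is at most $-\frac14\Lambda(\lambda,\lambda)+\frac12\Lambda(\lambda,z)$. Since $q_\lambda$ integrates to one, the lemma follows. ∎

Averaging Lemma 1 over $z=\lambda_1,\dots,\lambda_k$ gives
$$\log\Xi_k(\lambda)\le-\frac{k-2}{4k}\Lambda(\lambda,\lambda).$$
Let $r^2=\sum_i(\lambda_i-\bar\lambda)^2$. Then $(\lambda_i-\lambda_j)^2\le2r^2$ and $\sum_{i,j}(\lambda_i-\lambda_j)^2=2kr^2$. As $\ell(s)/s^2$ decreases, $\Lambda(\lambda,\lambda)\ge k\,\ell(\sqrt2\,r)$. Thus $\Xi_k(\lambda)\le\omega_k(r)$, which proves Theorem 1.

For Corollary 1(a), $nD_n(X_i)$ is a positive integer and is at most $1+(n-1)\omega_k(\delta)<2$. For (b), at most one observation has $r(x,X_i)<\delta/2$. So the integer $nD_n(x)$ is at most $1+(n-1)\omega_k(\delta/2)<2$. The same reasoning applies to the middle term of (2), so in case (b) the empirical distribution also has $\beta\le1/n$. ∎

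### A.3 Upper Bounds for the Wishart Distribution

By invariance, take $\Sigma=I$. Order the log-eigenvalues of $x$ as $\lambda_1\le\dots\le\lambda_k$. Writing $\frac i\nu=\frac{k+1}{2\nu}+\frac{2i-k-1}{2\nu}$ and expanding the square shows that
$$\Delta(x)^2=\frac\nu2\sum_i(\lambda_i+i/\nu)^2 . \tag{4}$$
By Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14), the variables $\nu e^{A_i(X)}$ are independent and chi-squared with $\nu_i=\nu-i+1$ degrees of freedom. Hence
$$K_i(s):=\log Ee^{sA_i(X)}=s\log(2/\nu)+\log\Gamma(\nu_i/2+s)-\log\Gamma(\nu_i/2).$$

For a unit vector $b$, put $T_b=\sqrt{\nu/2}\,\sum_ib_i\{A_i(X)+i/\nu\}$. Choose an orthogonal $g$ with $gxg^\top=e^\lambda$, and note that $gXg^\top$ has the same law as $X$. Take $b_i$ proportional to $\lambda_i+i/\nu$. Proposition 1 with $a=-b$ gives
$$D(x)\le P\{T_b\ge\Delta(x)\}. \tag{5}$$
Also $\langle\rho,\lambda\rangle\le0$, because $\lambda$ is increasing while $\rho$ is decreasing with sum zero. The same $g$ therefore gives, with $b_0=-\rho/\|\rho\|$,
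$$D^*\le\beta\le P\{\langle\rho,A(X)\rangle\le0\}=P\{T_{b_0}\ge\tau\}. \tag{6}$$

*Proof of Theorem 2(a).* We have $\nu_i/2=\kappa+\rho_i$, where $\kappa=(2\nu-k+1)/4$. On $(0,\nu/2]$ we have $(\log\Gamma)''\ge2/\nu$. Markov's inequality, Taylor's formula at $\kappa$, and $\sum_i\rho_i=0$ give
$$\beta\le Ee^{-\langle\rho,A(X)\rangle}=\prod_i\frac{\Gamma(\kappa)}{\Gamma(\kappa+\rho_i)}\le e^{-\|\rho\|^2/\nu}=e^{-\tau^2/2}. \tag{7}$$
∎

Now suppose that $k^2/\nu\to0$. The asymptotic expansions of the derivatives of $\log\Gamma$ give, uniformly in $i$,
$$K_i'(0)=-i/\nu+O(k^2/\nu^2),\qquad K_i''(s)=\{2+o(1)\}/\nu\quad\text{for }s=o(\nu).$$
Consequently, for $t=o(\sqrt\nu)$ and uniformly in $b$,
$$\log Ee^{tT_b}=\{1+o(1)\}\,t^2/2+O(|t|\,k^{5/2}\nu^{-3/2}),$$
and here $k^{5/2}\nu^{-3/2}\to0$. So $T_b$ converges in law to $N(0,1)$ along every sequence of unit vectors $b$. Using this for bounded $t$, and Chernoff's bound for $t\to\infty$, we obtain
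$$\log P\{T_b\ge t\}\le\{1+o(1)\}\log\Phi(-t),\qquad 0\le t=o(\sqrt\nu). \tag{8}$$

### A.4 Derivative Bounds for All Halfspaces

Fix anchors $x_1\ne x_2$, and let $f$ be a positive multiple of $d(\cdot,x_1)^2-d(\cdot,x_2)^2$, so that $H_{x_1x_2}=\{f\le0\}$. Let $G(y)$ and $B(y)$ be the ordinary gradient and Hessian of $f$ on the open set $\mathcal M\subset\mathrm{Sym}$. For linear operators on matrices, we write $\operatorname{Tr}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the trace, operator norm and Hilbert–Schmidt norm. In the estimates below, $C$ denotes an absolute constant that may change from line to line.

For $w\in\mathrm{Sym}$ with eigenvalues $w_1\ge\dots\ge w_k$, put $N(w)=-\sum_i i\,w_i$. By the Hoffman–Wielandt inequality, $N$ is $k^{3/2}$-Lipschitz. This and the other matrix inequalities used below can be found in Bhatia (1997).

**Lemma 2.** *The gradient $w=G(I)$ is nonzero. Scale $f$ so that $\|w\|=1$. If $\|y-I\|\le\delta\le1/2$, then*
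$$\|G(y)-w\|\le C\delta,\qquad\|B(y)\|_{\rm op}\le C,\qquad\|B(y)\|_{\rm HS}\le C\sqrt k,$$
$$\operatorname{Tr}B(y)\le N(w)+C\delta k^{3/2}.$$

*Proof. Step 1: the Riemannian Hessian at $I$.* For $v\in\mathrm{Sym}$, the operator $\operatorname{ad}_vV=vV-Vv$ is self-adjoint on $\mathbb R^{k\times k}$. The Jacobi operator of $\mathcal M$ in direction $v$ is $-\frac14\operatorname{ad}_v^2$, and it is parallel along the geodesic. By the standard Jacobi field computation, $\frac12d(\cdot,e^v)^2$ has gradient $-v$ at $I$, and its Riemannian Hessian there is $\phi(\operatorname{ad}_v)$ restricted to $\mathrm{Sym}$. Here $\phi(s)=(s/2)\coth(s/2)$, which is smooth with $|\phi'|\le1/2$.

Take $f=\frac12d(\cdot,x_1)^2-\frac12d(\cdot,x_2)^2$ and $v_j=\log x_j$. Then $w=v_2-v_1\ne0$, and the Riemannian Hessian of $f$ at $I$ is $R=\phi(\operatorname{ad}_{v_1})-\phi(\operatorname{ad}_{v_2})$.

Let $F$ be the derivative of $v\mapsto\phi(\operatorname{ad}_v)$ in the direction $w$, at any $v$. Work in an orthonormal basis that diagonalizes $v$, so that the matrix units diagonalize $\operatorname{ad}_v$. By the Daleckii–Krein formula, the matrix of $F$ is the entrywise product of the matrix of $\operatorname{ad}_w$ with divided differences of $\phi$. These have modulus at most $1/2$. Three bounds follow.

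- We have $\|F\|_{\rm HS}\le\frac12\|\operatorname{ad}_w\|_{\rm HS}\le\sqrt k\,\|w\|$.
- Entrywise, $|FV|\le\frac12(|w|\,|V|+|V|\,|w|)$, where $|\cdot|$ takes absolute values of entries. Hence $\|F\|_{\rm op}\le\|w\|$.
- The trace of $\phi(\operatorname{ad}_v)$ on $\mathrm{Sym}$ is $k/2$ plus half its trace on $\mathbb R^{k\times k}$. Its derivative is therefore $\sum_{i<j}\phi'(v_{ii}-v_{jj})(w_{ii}-w_{jj})$. This has modulus at most $\frac12\sum_{i<j}|w_{ii}-w_{jj}|\le\frac12\sum_{i<j}(w_i-w_j)$, because the diagonal of $w$ is majorized by its spectrum.

Integrating along the segment from $v_1$ to $v_2$ gives, on $\mathrm{Sym}$,
$$\|R\|_{\rm HS}\le\sqrt k\,\|w\|,\qquad\|R\|_{\rm op}\le\|w\|,\qquad\operatorname{Tr}R\le\tfrac12\sum_i(k+1-2i)w_i .$$

*Step 2: the ordinary Hessian at $I$.* Differentiating $f(e^{tV})$ twice gives $B(I)V=RV-\frac12(wV+Vw)$. The subtracted operator has operator norm at most $\|w\|$, Hilbert–Schmidt norm at most $\sqrt k\,\|w\|$, and trace $\frac{k+1}2\operatorname{tr}w$. Thus
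$$\|B(I)\|_{\rm op}\le2\|w\|,\qquad\|B(I)\|_{\rm HS}\le2\sqrt k\,\|w\|,\qquad\operatorname{Tr}B(I)\le N(w). \tag{9}$$
These inequalities hold for all anchors and are unaffected by scaling $f$.

*Step 3: nearby points.* Let $JV=y^{1/2}Vy^{1/2}$. This operator is self-adjoint with spectrum in $[1-\delta,1+\delta]$. It is also an isometry of $\mathcal M$, so $f\circ J$ is a function of the same form as $f$. Its gradient and Hessian at $I$ are $JG(y)$ and $JB(y)J$.

By (9), $\|B(y)\|_{\rm op}\le C\|G(y)\|$ and $\|B(y)\|_{\rm HS}\le C\sqrt k\,\|G(y)\|$ throughout the ball. Gronwall's inequality along the segment from $I$ to $y$ now gives the first three claims. Finally, $\|J^2-\mathrm{Id}\|_{\rm HS}\le Ck\delta$, so
$$\operatorname{Tr}B(y)\le\operatorname{Tr}\{JB(y)J\}+C\delta k^{3/2}\le N(JG(y))+C\delta k^{3/2}\le N(w)+C\delta k^{3/2}.$$
∎

### A.5 Proofs of Theorem 2(b), (c) and Corollary 2

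*Proof of (c).* Write $\Delta=\Delta(x)$. Since $k^3\le32\nu\tau^2$ and $\tau\le\Delta$, equation (4) gives
$$k^{3/2}/\sqrt\nu\le C\Delta,\qquad \|\log x\|\le C\Delta/\sqrt\nu. \tag{10}$$
The hypotheses and (4) imply $k+\Delta=o(\sqrt\nu)$. The upper bounds for $D(x)$ and $D^*$ therefore follow from (5), (6) and (8).

For the lower bound, choose $\delta\to0$ so slowly that $\delta\sqrt\nu/(k+\Delta)\to\infty$. Let $H=\{f\le0\}$ be any halfspace containing $x$, with $f$ scaled as in Lemma 2. All estimates below are uniform in $H$.

*Step 1: the value at $I$.* By (10), eventually $\|x-I\|\le\delta$. We use Taylor's formula, the inequality $f(x)\le0$, and the trace inequality $\langle w,\log x\rangle\ge\sum_iw_i\lambda_i$ for oppositely ordered eigenvalues. They give
$$f(I)\le-\sum_iw_i\lambda_i+C\Delta^2/\nu .$$
By the Cauchy–Schwarz inequality and (4),
$$f(I)+N(w)/\nu\le\sqrt{2/\nu}\,\Delta+C\Delta^2/\nu. \tag{11}$$

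*Step 2: a martingale from $I$ to $X$.* Let $W_s$ be a $k\times\nu$ matrix of independent standard Brownian motions, and put
$$Y_s=W_sW_s^\top/\nu-sI,\qquad 0\le s\le1.$$
This is a martingale, and we may take $X=I+Y_1$. For $V\in\mathrm{Sym}$, the quadratic variation of $\langle V,Y_s\rangle$ grows at the rate
$$\frac4\nu\operatorname{tr}\{V(sI+Y_s)V\}=\frac{4s}\nu\|V\|^2+\frac2\nu\langle V,Y_sV+VY_s\rangle. \tag{12}$$
Let $\zeta$ be the first time at which $\|Y_s\|=\delta$.

If $\|V\|=1$, then $\nu\langle V,Y_1\rangle$ is a sum of $\nu$ independent copies of $\xi_V=\sum_iV_i(g_i^2-1)$. Here the $V_i$ are the eigenvalues of $V$ and the $g_i$ are independent standard normal variables. The variable $\xi_V$ has mean $0$ and variance $2$, and $\log Ee^{t\xi_V}\le2t^2$ for $|t|\le1/4$.

Doob's inequality with $t=\delta/8$ gives $P\{\sup_s\langle V,Y_s\rangle\ge\delta/2\}\le e^{-\nu\delta^2/32}$. A union bound over a $1/2$-net of the unit sphere then gives, for large $\nu$,
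$$P\{\zeta\le1\}\le5^{m}e^{-\nu\delta^2/32}\le e^{-\nu\delta^2/64}. \tag{13}$$

*Step 3: Itô's formula.* Before time $\zeta$, the operator $V\mapsto Y_sV+VY_s$ has Hilbert–Schmidt norm at most $2\sqrt k\,\delta$. By (12) and Lemma 2, the drift of $f(I+Y_s)$ is then at most $\{2sN(w)+C\delta k^{3/2}\}/\nu$. So, on $\{\zeta>1\}$,
$$f(X)\le f(I)+\langle w,Y_1\rangle+M+\{N(w)+C\delta k^{3/2}\}/\nu,$$
where
$$M=\int_0^{1\wedge\zeta}\langle G(I+Y_s)-w,\,dY_s\rangle .$$
The quadratic variation of this integral is at most $C\delta^2/\nu$. With $\eta=\sqrt\delta\,(1+\Delta)$, the exponential martingale inequality gives
$$P\{\sqrt{\nu/2}\,M>\eta\}\le\exp\{-(1+\Delta)^2/(C\delta)\}. \tag{14}$$

Put $S=\sqrt{\nu/2}\,\langle w,Y_1\rangle$. Outside the events in (13) and (14), inequalities (10) and (11) give, for large $\nu$,
$$\sqrt{\nu/2}\,f(X)\le S+\Delta+\eta+C\Delta^2/\sqrt\nu+C\delta\Delta\le S+\Delta+2\eta .$$
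Hence, for some $K\to\infty$,
$$P(H)\ge P\{S\le-\Delta-2\eta\}-2e^{-K(1+\Delta)^2}. \tag{15}$$

*Step 4: the linear term.* The variable $S$ is a standardized sum of $\nu$ independent copies of $\xi_w$, whose exponential moments are bounded uniformly in $w$ and $k$. For such sums, Cramér's theorem (Saulis and Statulevičius, 1991, Chapter 3) states that
$$\log P\{S\le-t\}=\log\Phi(-t)+O\{(1+t)^3/\sqrt\nu\},\qquad 0\le t=o(\sqrt\nu),$$
with a constant that depends only on that moment bound.

Since $\eta=o(1+\Delta)$, the first term in (15) has logarithm $\log\Phi(-\Delta)+o\{(1+\Delta)^2\}$. As $-\log\Phi(-\Delta)$ is of exact order $(1+\Delta)^2$, the second term is negligible. Taking the infimum over $H$ yields
$$\log D(x)\ge\{1+o(1)\}\log\Phi(-\Delta).$$
The choice $x=\theta$ is admissible because $d(\theta,I)\to0$, and it gives the lower bound for $D^*$. ∎

*Proof of (b).* Take any sequence $(k,\nu,x)$ with $\nu\to\infty$, and pass to a subsequence on which $\tau$ and $\Delta$ converge in $[0,\infty]$.

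If $\tau\to\infty$, both $D(x)$ and $\Phi(-\Delta)$ tend to zero, by (a) and $\Delta\ge\tau$. Otherwise $k^3=O(\nu)$, so $k^2/\nu\to0$. If now $\Delta\to\infty$, then $D(x)\to0$ by (5) and the convergence in law of $T_b$. If $\Delta$ is bounded, then $d(x,I)\to0$ by (10), and (c) gives $D(x)-\Phi(-\Delta)\to0$.

The statement about $D^*$ follows from $\min_x\Delta(x)=\Delta(\theta)=\tau$. ∎

*Proof of Corollary 2.* Let $k,\nu\to\infty$ with $\tau\to t\in(0,\infty)$. The variable $\|X-I\|^2$ has mean $k(k+1)/\nu\to0$. Its variance is $O(k^3/\nu^2)$, because entries with disjoint index pairs are independent. Also, $\{\operatorname{tr}(X-I)\}^2/k$ has mean $2/\nu$.

Since $\log X=X-I+O(\|X-I\|^2)$, it follows that $k\,r(\theta,X)^2\to24t^2$ in probability. By Theorem 2(b) and bounded convergence, the modified inequality at $x=\theta$ would give $\Phi(-t)\le Ce^{-2ct^2}$. This fails for large $t$ when $c>1/4$. ∎

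### A.6 Proof of Proposition 2

Take $\theta=I$. The function $s\mapsto d(e^sI,x_1)^2-d(e^sI,x_2)^2$ is affine. So a halfspace containing $I$ contains $e^sI$ either for all $s\ge0$ or for all $s\le0$. This proves sufficiency.

For necessity, let $W=O^\top\operatorname{diag}(a)\,O$, with $O$ orthogonal and $a_1>\dots>a_k$. Let $E_j$ be the span of the top $j$ eigenvectors of $W$, and write $y|_{E_j}$ for the compression of $y$ to $E_j$. Put
$$h_W(y)=\langle a,A(OyO^\top)\rangle=\sum_{j<k}(a_j-a_{j+1})\log\det(y|_{E_j})+a_k\log\det y .$$
This is continuous in $W$ on the matrices with simple spectrum.

Jensen's inequality, applied in an eigenbasis of $y|_{E_j}$, gives $\log\det(y|_{E_j})\ge\operatorname{tr}\{(\log y)|_{E_j}\}$, with equality only if $E_j$ is invariant under $y$. Therefore $h_W(y)\ge\langle W,\log y\rangle$, and the inequality is strict unless $W$ commutes with $y$.

Let $W$ be standard Gaussian in $\mathrm{Sym}$, and put $\pi(y)=P_W\{h_W(y)\le0\}$. The last inequality gives $\pi(y)\le1/2$ for $y\ne I$.

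Suppose that $y$ is not scalar. In an eigenbasis of $y$, let $W_0$ have ones immediately above and below the diagonal and zeros elsewhere. Then $W_0$ has simple spectrum and does not commute with $y$, so $\langle W_0,\log y\rangle=0<h_{W_0}(y)$. Hence $\langle W,\log y\rangle<0<h_W(y)$ on a nonempty open set of $W$, and $\pi(y)<1/2$.

If $D(I)\ge1/2$, then Proposition 1 and Fubini's theorem give $E\,\pi(X)\ge1/2$. As $P(\{I\})=0$, the matrix $X$ must be scalar almost surely, say $X=e^sI$. Taking $a=\pm\mathbf 1$ in Proposition 1 shows that $s$ has median zero. ∎

### A.7 Proofs of Proposition 3 and Corollary 3

Let $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$. Then
$$(1-\varepsilon)D(x;P)\le D(x;P_\varepsilon)\le(1-\varepsilon)D(x;P)+\varepsilon .$$
So every $x\in\mathrm{Med}(P_\varepsilon)$ satisfies $D(x;P)\ge D^*-\varepsilon/(1-\varepsilon)$. If $\varepsilon<D^*/(1+D^*)$, this confines $x$ to a compact set that does not depend on $Q$. The lower bound follows.

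For the upper bound, let $\beta<\beta'<\varepsilon/(1-\varepsilon)$ and $Q=\delta_{cI}$. Given $x_0$, there is a $g$ such that the functions $h_\eta(y)=\langle\rho+\eta\mathbf 1,A(gyg^\top)\rangle$ satisfy $P\{h_0(X)\le h_0(x_0)\}<\beta'$. By the reverse Fatou lemma, there is an $\eta>0$ with
$$P\{h_\eta(X)\le h_\eta(x_0)+\eta\}<\beta'.$$
Moreover, $h_\eta(cI)=h_\eta(I)+k\eta\log c\to\infty$ as $c\to\infty$. For large $c$, Proposition 1 therefore gives
$$D(x;P_\varepsilon)\le(1-\varepsilon)\beta'<\varepsilon\le D(cI;P_\varepsilon)$$
for all $x$ in the neighborhood $\{h_\eta<h_\eta(x_0)+\eta\}$ of $x_0$. Finitely many such neighborhoods cover any closed ball. So the ball contains no deepest point once $c$ is large, which proves Proposition 3.

For Corollary 3(a), the inequality follows from (7). For the expansion, Theorem 2(b) gives $D^*=\Phi(-\tau)+o(1)$. We also have $\beta\le\Phi(-\tau)+o(1)$. This follows from (7) when $\tau\to\infty$, and from (6) and the convergence in law of $T_{b_0}$ when $\tau$ is bounded.

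For Corollary 3(b), Section A.2 showed that $\beta\le1/n$. Hence $\beta/(1+\beta)\le1/(n+1)<2/(n+2)$, and Proposition 3 applies to the sample enlarged by two copies of $cI$. ∎
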